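# Limit Cycles and Chaos in Switched Affine Systems Under the Lyapunov–Metzler Dwell-Time Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dwell-time switching law of Russo, Incremona and Colaneri keeps a switched affine system near an operating point with a guaranteed average cost. Their simulations show convergence to periodic orbits, and we ask whether this must happen. We consider small dwell times $T$, affinely independent affine terms, a Hurwitz average system, a positive definite cost, and convergent tunings whose guaranteed cost is $O(T)$. Under a controllability condition, these include the optimal tunings, which we determine to leading order. The actual cost is then $O(T^2)$. With two modes, every solution converges to the same limit cycle. With three or more modes, one of which is an idle mode, we give explicit conditions under which the steady state is chaotic: its return map expands volume along every solution, and no periodic solution attracts a set of positive measure. For each number of modes above two, the optimally tuned law behaves in this way on a nonempty open set of systems.

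*Index Terms:* Switched affine systems, dwell time, Lyapunov–Metzler inequalities, limit cycles, chaos.

## I. Introduction

A switched affine system can be regulated to an equilibrium of a Hurwitz convex combination of its modes, provided that switching is arbitrarily fast [2]. Under a dwell-time constraint, a residual oscillation remains. Practical stability results bound its size but do not describe its form. The form matters in applications, because filters and actuators are commonly designed for a known, repeating switching pattern.

Russo, Incremona and Colaneri [1], building on [3], [4], proposed a dwell-time law whose average cost is certified by Lyapunov–Metzler inequalities. No periodic reference enters their design, yet they report convergence to a periodic solution in two of their examples. This paper asks whether periodicity is a property of the law.

### A. State of the art on switching steady states

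Lyapunov-based dwell-time laws are known to drive the state to a neighborhood of the operating point [1], [5], [6]. Convergence to a limit cycle can be enforced by choosing the cycle first and designing the law around it [7]. For a planar two-mode system with hysteresis, Makarenkov [8] proved that a regular stable switched equilibrium produces an orbitally stable cycle. Related local bifurcations are surveyed in [9].

Threshold switching can also produce chaos, as is well known for power converters [10]. The closest mechanism to ours is the switched arrival system of Chase, Serrano and Ramadge [11], studied with thresholds in [12]. There, straight motion between the faces of a simplex gives an expanding return map. Those results concern buffers under a scheduling rule. We know of no corresponding analysis for a Lyapunov-based stabilizer with a hard dwell time.

### B. Contributions with respect to the state of the art

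All results concern small $T$, under Assumption 1 below and for the tunings defined after it.

First, under a controllability condition, we solve to leading order the nonconvex tuning problem left open in [1, Sec. V]. This ensures that the behavior described next is not an effect of poor tuning. The best guaranteed cost has order $T$, whereas the actual cost is $O(T^2)$.

Second, for two modes we prove that a single limit cycle attracts all solutions. In contrast with [8], the result is global and holds in any dimension.

Third, for three or more modes including an idle mode, we find an explicit threshold. Above it, under an angle condition and a nonresonance condition, the steady state is chaotic, with a Lyapunov exponent of order $1/T$. The angle condition is automatic for three modes. Below the threshold, expansion at that rate is impossible.

Three ideas are borrowed. The stochastic reading of Lyapunov–Metzler inequalities comes from [3]. Magnifying a chattering region until the vector fields become constant is a device used in [13]. The torus reduction and the angle condition in Proposition 5 follow the analysis of error diffusion in [14].

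### C. Structure of the paper

Section II recalls the law and states the problems. Section III treats tuning and the size of the steady state. Sections IV and V deal with two modes and with more modes, respectively. Section VI gives three examples, and Section VII concludes.

*Notation:* A prime denotes transposition, and $|\cdot|$ is the Euclidean norm or the induced matrix norm. We set $\Omega=\{1,\dots,M\}$ and $\Omega_i=\Omega\setminus\{i\}$. The class $\mathcal M$ consists of the irreducible Metzler matrices with zero row sums. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $T\to0$. The letters $c,K$ denote positive constants that are independent of $T$ and may change from line to line.

## II. Problem Setup

Consider the system with $M\ge2$ modes

$$\dot x=A_\sigma x+b_\sigma,\qquad z=Cx,\qquad x(t_0)=x_0\in\mathbb R^n. \tag{1}$$

Let $\tilde x=[x'\ 1]'$, $\tilde C=[C\ 0]$, $\tilde I=\operatorname{diag}(0_{n\times n},1)$ and $\tilde X_i=\operatorname{diag}(X_i,1)$, and define

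$$\tilde A_i=\begin{bmatrix}A_i&b_i\\0&0\end{bmatrix},\qquad \tilde Y_j=e^{\tilde A_j'T}\tilde X_je^{\tilde A_jT}+\int_0^Te^{\tilde A_j'\tau}\tilde C'\tilde Ce^{\tilde A_j\tau}d\tau .$$

The design in [1, Thm. 3] requires $X_i>0$, $\Pi\in\mathcal M$ and $\varepsilon>0$ such that

$$\tilde A_i'\tilde X_i+\tilde X_i\tilde A_i+\sum_{j\in\Omega_i}\pi_{i,j}(\tilde Y_j-\tilde X_i)+\tilde C'\tilde C<\varepsilon\tilde I,\qquad i\in\Omega. \tag{2}$$

Put $\gamma_{i,j}(x)=\tilde x'(\tilde Y_j-\tilde X_i)\tilde x$. If mode $i$ is entered at time $t_k$, the law sets

$$t_{k+1}=\inf\Big\{t>t_k+T:\min_{j\in\Omega_i}\gamma_{i,j}(x(t))<0\Big\},\qquad \sigma(t_{k+1})\in\operatorname*{argmin}_{j\in\Omega_i}\gamma_{i,j}(x(t_{k+1})). \tag{3}$$

The initial mode and the resolution of ties are arbitrary.

We call $[t_k,t_k+T)$ the *hold phase* of a visit to mode $i$, and the remainder of the visit its *free phase*. The Lyapunov function of [1] is $V=x'X_ix$ in the free phase. In the hold phase it is

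$$V=x(t_k+T)'X_i\,x(t_k+T)+\int_t^{t_k+T}|z|^2d\tau,$$

so that $\dot V=-|z|^2$. A switch from $i$ to $j$ changes $V$ by $\gamma_{i,j}(x)$, and in the free phase (2) gives

$$\dot V+\sum_{j\in\Omega_i}\pi_{i,j}\gamma_{i,j}(x)\le\varepsilon-|z|^2. \tag{4}$$

Under (3), the average cost $\bar J=\limsup_{t\to\infty}(t-t_0)^{-1}\int_{t_0}^t|z|^2d\tau$ is therefore at most $\varepsilon$. We write $\varepsilon^\star(T)$ for the infimum of $\varepsilon$ subject to (2).

The following assumption holds throughout.

**Assumption 1.** $C'C>0$, the vectors $b_1,\dots,b_M$ are affinely independent, and $\sum_i\lambda_ib_i=0$ for positive weights $\lambda_i$ summing to one.

Thus every linear relation among the $b_i$ is a multiple of $\lambda$, and no $b_i$ vanishes. Let $A_\lambda=\sum_i\lambda_iA_i$.

A *tuning* is a family of solutions of (2), indexed by dwell times accumulating at zero. It is *regular with limit $X$* if $\varepsilon=O(T)$ and $X_1\to X$. We address two problems:

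*i) determine which tunings are regular and which are asymptotically optimal;*

*ii) determine whether, for such tunings, the closed loop (1), (3) converges to a periodic solution.*

## III. Optimal Tuning and Size of the Steady State

Define

$$\Gamma(X)=\max_{i\in\Omega}\frac1{\lambda_i}\sum_{j\in\Omega_i}\lambda_j\,b_j'Xb_j$$

and consider the conditions

$$X>0,\qquad A_\lambda'X+XA_\lambda+C'C\le0. \tag{5}$$

They are solvable exactly when $A_\lambda$ is Hurwitz. In that case, $X_\lambda$ denotes the solution with equality.

**Theorem 1.**

*i) The limit $X$ of a regular tuning satisfies (5). Moreover, for $i\ne j$,*

$$X_i-X_j=O(T),\qquad T\pi_{i,j}\to\lambda_j/\lambda_i,\qquad \liminf\varepsilon/T\ge\Gamma(X).$$

*ii) Every solution $X$ of (5) is the limit of a regular tuning, defined for all small $T$, with $\varepsilon/T\to\Gamma(X)$.*

*iii) Let $(A_\lambda,[b_1\cdots b_M])$ be controllable. If $A_\lambda$ is Hurwitz, then $\varepsilon^\star(T)/T\to\Gamma(X_\lambda)$, and every tuning attaining this limit is regular with limit $X_\lambda$. If $A_\lambda$ is not Hurwitz, then $\varepsilon^\star(T)/T\to\infty$.*

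*Proof:* Write the left side of (2) as $\begin{bmatrix}-S_i&r_i\\r_i'&\varepsilon_i\end{bmatrix}$. Then (2) is equivalent to

$$S_i>0,\qquad \varepsilon_i+r_i'S_i^{-1}r_i<\varepsilon. \tag{6}$$

Let $Q_i=A_i'X_i+X_iA_i+C'C$, $\bar\Pi=T\Pi$ and $m=\max_i|X_i|$. In Steps 1–3 we assume only that $\varepsilon=O(T)$.

*Step 1: $X_i\ge cI$, and $\bar\Pi$ is bounded.* Take $a>\max_i|A_i|$ and $c_0>0$ with $C'C\ge c_0I$. Let $\ell$ be the least eigenvalue among all the $X_j$, attained by $X_i$ at a unit vector $v$. Since $|e^{A_j\tau}v|\ge e^{-a\tau}$,

$$0>-v'S_iv\ge(c_0-2a\ell)\Big(1+|\pi_{i,i}|\frac{1-e^{-2aT}}{2a}\Big).$$

Hence $\ell>c_0/(2a)$. In time $T$, mode $j$ moves the origin to $Tb_j+O(T^2)$. Therefore $\varepsilon>\varepsilon_i\ge cT^2|\pi_{i,i}|$, and $\bar\Pi$ is bounded. It suffices to argue along subsequences, so let $\bar\Pi\to\bar\Pi^0$.

*Step 2: $\bar\Pi^0$ is irreducible.* Choose a closed communicating class of $\bar\Pi^0$, with invariant probability vector $\nu$. Drive (1) by a random signal that jumps from the free phase of $i$ to the hold phase of $j$ at rate $\pi_{i,j}$. Start at time zero from $x=0$, in a free phase of the chosen class.

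By (4) and Dynkin's formula, $\mathbb E\,V(LT)\le\varepsilon LT$ for each $L>0$. By Step 1, $V(LT)\ge c|\hat x|^2$, where $\hat x$ is the state at an instant in $[LT,(L+1)T]$. For fixed $L$,

$$\Big|\hat x/T-\int_0^Lb_{\sigma(T\tau)}d\tau\Big|\le\max_i|b_i|+o(1).$$

On $[0,L]$, the signal $\sigma(T\cdot)$ converges in law to the signal $\sigma^0$ with rates $\bar\Pi^0$ and unit hold phases. Thus

$$\mathbb E\Big|\int_0^Lb_{\sigma^0(\tau)}d\tau\Big|^2\le K(L+1),$$

with $K$ independent of $L$. Per unit of free time, $\sigma^0$ enters mode $i$ on average $\nu_i|\bar\pi^0_{i,i}|$ times. Its long-run occupation fractions $\mu_i$ are therefore proportional to $\nu_i(1+|\bar\pi^0_{i,i}|)$. Dividing the last bound by $L^2$ and letting $L\to\infty$ gives $\sum_i\mu_ib_i=0$. Hence $\mu=\lambda$, and the class is all of $\Omega$.

*Step 3: the $X_i$ are close to one another.* Taylor expansion gives

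$$\begin{aligned}
-S_i&=Q_i+\sum_{j\in\Omega_i}\bar\pi_{i,j}Q_j+\frac1T\sum_{j\in\Omega}\bar\pi_{i,j}X_j+O(Tm),\\
r_i&=X_ib_i+\sum_{j\in\Omega_i}\bar\pi_{i,j}X_jb_j+O(Tm),\\
\varepsilon_i&=T\sum_{j\in\Omega_i}\bar\pi_{i,j}\,b_j'X_jb_j+O(T^2m).
\end{aligned}\tag{7}$$

Average the first line with the invariant probability vector of $\bar\Pi$, which tends to $\nu>0$. The terms containing $1/T$ cancel. Since every $S_i$ is positive definite, $S_i=O(m)$. It follows that $\sum_j\bar\pi_{i,j}X_j=O(Tm)$, and irreducibility of $\bar\Pi^0$ gives $X_i-X_j=O(Tm)$. Since $\mu=\lambda$, the same average yields

$$A_\lambda'X_1+X_1A_\lambda+C'C\le o(m)I. \tag{8}$$

*Step 4: items i) and ii).* For a regular tuning, Step 3 shows that $m$ is bounded. Then (5) follows from Step 1 and (8). By (6), $|r_i|^2\le\varepsilon|S_i|\to0$, so $b_i+\sum_{j\in\Omega_i}\bar\pi^0_{i,j}b_j=0$. Assumption 1 forces $\bar\pi^0_{i,j}=\lambda_j/\lambda_i$. The last line of (7) gives the lower bound on $\varepsilon$.

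Conversely, take $\pi_{i,j}=\lambda_j/(\lambda_iT)$ for $j\ne i$, and $X_i=(1+\sqrt T)X$. Then (7) gives $S_i\ge c\sqrt T\,I$, $r_i=O(T)$ and $\varepsilon_i\le T\Gamma(X)+O(T^{3/2})$. Hence (6) holds with $\varepsilon=T\Gamma(X)+KT^{3/2}$.

*Step 5: item iii).* Controllability gives the implication

$$Z\ge0,\quad A_\lambda'Z+ZA_\lambda\le0,\quad Zb_j=0\ \ \forall j\quad\Longrightarrow\quad Z=0. \tag{9}$$

Indeed, if $Zv=0$, the semidefinite form $A_\lambda'Z+ZA_\lambda$ vanishes at $v$, whence $ZA_\lambda v=0$. Thus $\ker Z$ is $A_\lambda$-invariant and contains every $b_j$.

Suppose that $\varepsilon=O(T)$ and $m\to\infty$ along a subsequence. Any limit point $Z$ of $X_1/m$ has norm one. It satisfies the premises of (9), by (8), the last line of (7) and irreducibility. This is a contradiction. Hence every tuning with $\varepsilon=O(T)$ has bounded $X_i$, and each limit point $X$ obeys item i).

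In particular, $A_\lambda$ is then Hurwitz and $Z=X-X_\lambda\ge0$, so $\Gamma(X)\ge\Gamma(X_\lambda)$. Together with ii), this proves both limits for $\varepsilon^\star/T$. If $\Gamma(X)=\Gamma(X_\lambda)$, take $i$ attaining the maximum in $\Gamma(X_\lambda)$. Then $Zb_j=0$ for $j\ne i$, hence for all $j$, and (9) gives $X=X_\lambda$. ∎

*Remark 3.1 (Choice of the Metzler matrix):* The left null vector of $\lim T\Pi$ is proportional to $(\lambda_1^2,\dots,\lambda_M^2)$. The rule $\lambda'\Pi=0$ suggested in [1, Sec. V-C] is therefore compatible with a regular tuning only when all the $\lambda_i$ are equal. ▽

From now on, a regular tuning with limit $X$ is fixed. Orthogonality refers to $\langle v,w\rangle=v'Xw$, with norm $\|\cdot\|$.

**Theorem 2.** *For a regular tuning and all small $T$, every solution of (1), (3) satisfies*

$$\sup_{t\ge t_0}\|x(t)\|\le K(\|x_0\|+T),\qquad \limsup_{t\to\infty}\|x(t)\|\le KT.$$

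*In particular, $\bar J=O(T^2)$.*

*Proof:* In both phases, $V=\|x\|^2+o(1)(1+\|x\|^2)$. Under (3), $V$ does not increase at switches, and $\dot V\le-cV+o(1)$. Hence

$$\|x(t)\|\le Ke^{-c(t-t_0)}\|x_0\|+o(1). \tag{10}$$

Let $\mathcal B=\operatorname{span}\{b_i\}$, let $P$ be the orthogonal projector onto $\mathcal B^\perp$, and put $w=Px$ and $y=x-w$. Fix a small $\delta>0$, and suppose that $\|x(t)\|\le\rho\le\delta$ for $t\ge t_1$. Since $X_i-X_j=O(T)$, there is $\epsilon_T\to0$ such that

$$|\gamma_{i,j}(x)/T-2\langle b_j,y\rangle|\le K\eta,\qquad \eta=\rho^2+\epsilon_T\rho+T.$$

*The component $y$.* By Assumption 1, there is $\alpha>0$ such that every unit vector $d\in\mathcal B$ satisfies $\langle b_{j^\star},d\rangle\le-\alpha$ for some $j^\star$. Suppose that $t>t_1+T$ and $\|y(t)\|\ge K_1\eta$, and take $d=y(t)/\|y(t)\|$. For a large constant $K_1$, throughout $[t-T,t+3T]$ we have

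$$\Big|\frac{\gamma_{i,j}}{2T\|y(t)\|}-\langle b_j,d\rangle\Big|\le\frac\alpha{10}.$$

Call $j$ *good* if $\langle b_j,d\rangle\le-4\alpha/5$. In this window, a mode $i\ne j^\star$ has no free phase, because $\gamma_{i,j^\star}<0$, and its successor is good. If such a mode is active in $[t,t+3T]$, it was thus selected by (3) within the window, and so $\langle b_i,d\rangle\le\alpha/10$.

Either $j^\star$ is active throughout $[t,t+T]$, or a good mode is entered in $[t,t+2T]$. In both cases, good modes occupy at least one third of $[t,t+3T]$. Since $\dot y=b_\sigma+O(\delta)$, the increment $\Delta=y(t+3T)-y(t)$ satisfies $\langle d,\Delta\rangle\le-\alpha T/2$. Therefore, for large $K_1$,

$$\|y(t+3T)\|\le\|y(t)\|+\langle d,\Delta\rangle+\frac{\|\Delta\|^2}{2\|y(t)\|}\le\|y(t)\|-\frac{\alpha T}4.$$

As $\dot y$ is bounded, $\sup_{t\ge t_1}\|y\|\le\|y(t_1)\|+K\eta$ and $\limsup\|y\|\le K\eta$.

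*The component $w$.* The matrices $A_i-A_\lambda$ satisfy the only linear relation among the $b_i$. Hence there is a linear map $\mathcal N$ on $\mathcal B$ with $\mathcal N(b_i)=A_i-A_\lambda$. Set $v=w-P\mathcal N(y)w$. Using $\dot w=PA_\sigma x$ and $\dot y=b_\sigma+(I-P)A_\sigma x$, we obtain

$$\dot v=PA_\lambda v+O(\|y\|+\rho^2),\qquad v-w=O(\rho^2).$$

By (5), $2\langle v,PA_\lambda v\rangle\le-|Cv|^2$ on $\mathcal B^\perp$. Consequently,

$$\sup_{t\ge t_1}\|x\|\le K(\|x(t_1)\|+\eta),\qquad \limsup\|x\|\le K\eta,$$

with $K$ independent of small $\delta$.

Choose $\delta$ and $T$ so that $K\eta\le\rho/2+KT$. By (10), we may let $\rho$ decrease to $\limsup\|x\|$, which proves the second claim. If $\|x_0\|$ is below a small fixed constant, (10) allows the choice $t_1=t_0$ and $\rho=\sup\|x\|$, which proves the first. For larger $\|x_0\|$, the first claim follows directly from (10). ∎

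## IV. A Globally Attracting Limit Cycle for Two Modes

We first introduce a rescaling that is valid for any $M$. With $\xi=x/T$ and $\tau=t/T$, the dwell time becomes one and

$$d\xi/d\tau=b_\sigma+TA_\sigma\xi.$$

Let $\phi_j(\tau,\xi)$ be the flow of mode $j$. By Theorem 2, all solutions eventually remain in a ball $\|\xi\|\le R$ that is independent of $T$. The switching functions $g_{i,j}(\xi)=\gamma_{i,j}(T\xi)/T^2$ are

$$g_{i,j}(\xi)=\phi_j(1,\xi)'X_j\phi_j(1,\xi)-\xi'X_i\xi+T\int_0^1|C\phi_j(\tau,\xi)|^2d\tau. \tag{11}$$

On bounded sets, in the $C^1$ sense,

$$\phi_j(\tau,\xi)\to\xi+\tau b_j,\qquad g_{i,j}(\xi)\to g_j(\xi):=2\langle b_j,\xi\rangle+\|b_j\|^2.$$

If $\langle b_i,b_j\rangle<0$, then $g_{i,j}$ decreases strictly along mode $i$ on bounded sets. By the implicit function theorem, it vanishes after a signed time $\vartheta_{i,j}(\xi)$ that is smooth in $\xi$, and

$$\vartheta_{i,j}(\xi)\to-\frac{g_j(\xi)}{2\langle b_i,b_j\rangle}\quad\text{in }C^1\text{ on bounded sets}. \tag{12}$$

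The return maps below are continuous and coincide at each point with one of finitely many smooth maps, called *pieces*. Such a map is Lipschitz on segments, and its derivative along a segment is almost everywhere that of the piece in use. Mean value estimates thus apply as for smooth maps.

Finally, put $\beta=\|b_1\|$ and $u=-b_1/\beta$.

**Theorem 3.** *Let $M=2$, with the modes ordered so that $\lambda_1\ge\lambda_2$. For a regular tuning and all small $T$, the closed loop has a periodic orbit to which every solution converges. Each period consists of one visit to mode 2, of length $T+o(T)$, and one visit to mode 1, of length $T\lambda_1/\lambda_2+o(T)$. Every solution has*

$$\bar J=\frac{|Cb_2|^2}{12}T^2+o(T^2).$$

*Proof:* Here $b_2=qu$ with $q=\beta\lambda_1/\lambda_2\ge\beta$. A visit to mode $i$ that starts at $\xi$ lasts $\tau_i=\max\{1,\vartheta_{i,3-i}(\xi)\}$. Let $\Psi$ map the start of a visit to mode 2 to the start of the next one.

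Let $h=\langle u,\xi\rangle$. Up to $o(1)$, a visit to mode 2 sends $h$ to $\max\{h+q,\beta/2\}$, and a visit to mode 1 sends $h$ to $\min\{h-\beta,-q/2\}$. Since $q\ge\beta$, the composition is constantly $-q/2$. Hence, for some $\eta_T\to0$, all late visits to mode 2 start in the compact convex set

$$U=\{\xi:\|\xi\|\le R,\ |h+q/2|\le\eta_T\}.$$

On $U$ we have $\tau_2=1+o(1)$ and $\tau_1=\lambda_1/\lambda_2+o(1)$.

We show that $\Psi$ contracts distances on $U$. For this estimate only, we use the inner product induced by $X_1$. The derivative of a piece of $\Psi$ is

$$E_1e^{T\tau_1A_1}E_2e^{T\tau_2A_2}.$$

If the clock ends the visit to mode $i$, then $E_i=I$. Otherwise, $E_i$ projects along the vector field $b_i+O(T)$ onto the tangent space of $\{g_{i,j}=0\}$, where $j=3-i$.

By (11) and Theorem 1, $\nabla g_{i,j}=2X_1b_j+O(T)$. Since $b_1$ and $b_2$ are parallel, $|\langle E_iv,v-E_iv\rangle|\le KT\|E_iv\|\|v-E_iv\|$. In both cases, therefore,

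$$\|E_iv\|^2\le(1+KT^2)\|v\|^2-\tfrac12\|v-E_iv\|^2.$$

Take $\|v\|=1$ and put $\Delta=(I-E_2)e^{T\tau_2A_2}v$. Applying the four factors in turn gives

$$\|D\Psi\,v\|^2\le1+2T\langle v,(\tau_1A_1+\tau_2A_2)v\rangle-\tfrac12\|\Delta\|^2+KT\|\Delta\|+KT^2.$$

The terms in $\Delta$ sum to at most $KT^2$. Also, $\tau_1A_1+\tau_2A_2=A_\lambda/\lambda_2+o(1)$. By (5), the right side is at most $1-cT$.

Every orbit of $\Psi$ that remains in $U$ is thus a Cauchy sequence. Its limit is the unique fixed point $\xi^\star$ of $\Psi$ in $U$. This proves convergence.

Along the periodic orbit, $P\xi=P\xi^\star+O(T)$. Up to $o(1)$, the height $h$ moves at constant speed between $-q/2$ and $q/2$ during each visit, so its mean over each visit is $o(1)$. Periodicity of $P\xi$ gives

$$0=\int_0^{\tau_1+\tau_2}PA_\sigma\xi\,d\tau=\lambda_2^{-1}PA_\lambda P\xi^\star+o(1).$$

Since $PA_\lambda$ is invertible on $\mathcal B^\perp$, we get $P\xi^\star=o(1)$. The mean of $|C\xi|^2$ is therefore $q^2|Cu|^2/12+o(1)$. ∎

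## V. Chaos With Three or More Modes

Let $M\ge3$. We consider systems with an idle mode, in the following sense.

**Assumption 2.** For all $j,l\in\Omega_1$, including $j=l$,

$$\langle b_1,b_l\rangle<0<\langle b_1+b_j,b_l\rangle .$$

The modes in $\Omega_1$ then push in broadly the same direction, and mode 1 lets the state drift back more slowly. A visit to a mode in $\Omega_1$ is called a *pulse*. It is *short* if it lasts exactly $T$, and *long* otherwise.

### A. The return map

For $j\in\Omega_1$, write $b_j=q_ju+p_j$ with $p_j\perp u$. Assumption 2 gives $q_j>0$. The $p_j$ span the $(M-2)$-dimensional space $\mathcal S=\mathcal B\cap u^\perp$. Up to scale, their only linear relation is $\sum_{j\in\Omega_1}\lambda_jp_j=0$. For $\zeta\in u^\perp$, define

$$h_j(\zeta)=-\frac{\langle p_j,\zeta\rangle}{q_j},\qquad H=\frac{1}{2\lambda_1\beta}\sum_{i\in\Omega}\lambda_i\|b_i\|^2.$$

Since $\sum_j\lambda_jq_jh_j=0$, we have $\max_jh_j\ge0$.

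Let $a\in\mathcal B$ be the point where $g_2,\dots,g_M$ all vanish. We use the coordinates $\xi=a+hu+\zeta$ with $\zeta\in u^\perp$. The sum $\sum_i\lambda_ig_i$ is constant and equals $2\lambda_1\beta H$, so

$$g_1=2\beta(H-h),\qquad g_j=2q_j\big(h-h_j(\zeta)\big),\quad j\in\Omega_1. \tag{13}$$

On bounded sets, $\{g_{1,j}=0\}$ is a graph $h=\hat h_j(\zeta)$, with $\hat h_j\to h_j$ in $C^1$. The *section* is the graph of $\max_j\hat h_j$, and we identify its points with their coordinate $\zeta$. A solution starting on the section begins with a pulse of a maximizing mode, as (3) prescribes.

Let $D\subset u^\perp$ be a closed ball whose interior contains the $\zeta$-coordinates of all points with $\|\xi\|\le R$. By Theorem 2, solutions starting on the section over $D$ stay in a bounded set, with $\zeta$ in a larger closed ball $D_1$. All these sets are independent of $T$.

**Proposition 4.** *For a regular tuning satisfying Assumption 2 and all small $T$, every solution reaches the section over $D$. From the section over $D$, single pulses alternate with visits to mode 1, and each visit to mode 1 ends on the section. Successive returns obey $\zeta_{k+1}=F_{j_k}(\zeta_k)$, where $j_k$ is the mode of the pulse.*

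*Each $F_j$ extends to a continuous injective map on $D_1$ with finitely many smooth pieces. In $C^1(D_1)$, the pieces converge to*

$$\zeta+p_j\ \ \text{(short pulse)},\qquad \zeta+\frac{H-h_j(\zeta)}{q_j}\,p_j\ \ \text{(long pulse)}. \tag{14}$$

*Proof:* On bounded sets, $dg_l/d\tau=2\langle b_\sigma,b_l\rangle+O(T)$. Since $\xi$ is eventually bounded by $R$, no visit lasts forever. By Assumption 2, each pulse increases $g_2$ by at least a positive constant. The same is true of a unit-length visit to mode 1 combined with the next pulse. As $g_2$ is bounded, there are arbitrarily late visits to mode 1 that last more than one unit. Such a visit ends with $\min_lg_{1,l}=0$, that is, on the section.

On the section, $g_l\ge-o(1)$ for all $l\in\Omega_1$. After one unit of a pulse of mode $j$, and until that pulse ends, $g_l\ge2\langle b_j,b_l\rangle-o(1)\ge c$. The pulse therefore lasts $\max\{1,\vartheta_{j,1}\}$ and is followed by mode 1. One unit later, $g_l\ge2\langle b_1+b_j,b_l\rangle-o(1)\ge c$. This visit to mode 1 thus also ends on the section.

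For any $\zeta\in D_1$, define $F_j(\zeta)$ as follows. Start on the graph of $\hat h_j$, follow mode $j$ for time $\max\{1,\vartheta_{j,1}\}$, follow mode 1 for the signed time $\min_l\vartheta_{1,l}$, and take the $\zeta$-coordinate. This map is continuous and has finitely many pieces. In the limit, mode 1 does not change $\zeta$, so (12) and (13) give (14).

The derivatives of the maps in (14) are

$$I\qquad\text{and}\qquad I+p_j\langle p_j,\cdot\rangle/q_j^2. \tag{15}$$

Both are self-adjoint and at least $I$. Integration along segments gives $\langle F_j(\zeta)-F_j(\bar\zeta),\zeta-\bar\zeta\rangle\ge\frac12\|\zeta-\bar\zeta\|^2$ for small $T$, which proves injectivity. ∎

*Remark 5.1 (Source of the expansion):* In the limit, a long pulse multiplies volume by $1+\|p_j\|^2/q_j^2=1/\cos^2\theta_j$, where $\theta_j$ is the angle between $b_j$ and $-b_1$. With two modes, this angle is zero. With more modes, affine independence makes it nonzero. ▽

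### B. When long pulses cannot be avoided

A *short-pulse orbit* is an infinite sequence $(s_k,j_k)\in\mathcal S\times\Omega_1$, $k\ge0$, with

$$s_{k+1}=s_k+p_{j_k},\qquad h_{j_k}(s_k)=\max_lh_l(s_k)\ge H-q_{j_k}. \tag{16}$$

**Property 1.** There is no short-pulse orbit.

This property depends only on the inner products $\langle b_i,b_j\rangle$, and it is unchanged by scaling $X$.

**Proposition 5.** *Let Assumption 2 hold.*

*i) Assumption 2 and Property 1, taken together, persist under small changes of $X$ and of the $b_i$ that preserve Assumption 1.*

*ii) Property 1 holds if*

$$H>\min_{j\in\Omega_1}q_j, \tag{17}$$

*$\langle p_j,p_l\rangle<0$ for all $j\ne l$, and $\lambda_2,\dots,\lambda_M$ are rationally independent.*

*iii) Let $M=3$ and let (17) hold. Put $\ell=\|p_2\|+\|p_3\|$ and $d_j=\max\{H-q_j,0\}\,q_j/\|p_j\|$. Then Property 1 holds unless $\omega=\lambda_2/(\lambda_2+\lambda_3)$ is a fraction with denominator at most $\ell/(d_2+d_3)$.*

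*Proof:* On $\mathcal S$ we have $\max_lh_l(s)\ge c\|s\|$. Along (16),

$$\|s_{k+1}\|^2=\|s_k\|^2-2q_{j_k}\max_lh_l(s_k)+\|p_{j_k}\|^2.$$

Every short-pulse orbit therefore ends up in a ball whose radius is locally uniform in the data. The vector counting the uses of each label then stays at bounded distance from the line spanned by $(\lambda_2,\dots,\lambda_M)$. In particular, every label occurs infinitely often.

*i)* Assumption 2 consists of strict inequalities. If each member of a convergent sequence of data admits a short-pulse orbit, tails of these orbits lie in a common ball. A diagonal subsequence converges to a short-pulse orbit of the limit data.

*ii)* Choose $j$ with $q_j<H$, and let $c_1=\min_{i\ne l}|\langle p_i,p_l\rangle|$. For small $t>0$, the point $-tp_j$ has an open ball $U\subset\mathcal S$ around it on which

$$\max_{l\ne j}h_l<h_j<H-q_j,\qquad \max_l|\langle p_l,s\rangle|<c_1.$$

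A short-pulse orbit cannot visit $U$. We show that it would have to.

Consider the lattice $\mathcal L=\{\sum_ln_lp_l:n_l\in\mathbb Z,\ \sum_ln_l=0\}$, with basis $p_l-p_2$, $l\ge3$. Modulo $\mathcal L$ we have $s_k=s_0+kp_2$, and

$$p_2=-\sum_{l\ge3}\frac{\lambda_l}{\lambda_2+\dots+\lambda_M}(p_l-p_2).$$

By Kronecker's theorem, every tail of the orbit is dense in $\mathcal S/\mathcal L$. Thus, for arbitrarily large $k$,

$$s_k=s^\star+\sum_ln_lp_l,\qquad s^\star\in U,\qquad\sum_ln_l=0,$$

where the integers $n_l$ are bounded independently of $k$. For $r\le k$, subtract from $n_l$ the number of occurrences of $l$ among $j_r,\dots,j_{k-1}$, and call the result $n_l(r)$. Then $s_r=s^\star+\sum_ln_l(r)p_l$ and $\sum_ln_l(r)=r-k$. For large $k$, all the $n_l(0)$ are negative.

Suppose that some $n_l$ is positive. Let $r<k$ be the first index for which some $n_l(r+1)$ is positive, and let $i=j_r$. Then $n_i(r)=0$, all the $n_l(r)$ are nonpositive, and at least one is negative. Hence

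$$q_ih_i(s_r)=-\langle p_i,s^\star\rangle-\sum_{l\ne i}n_l(r)\langle p_i,p_l\rangle<c_1-c_1=0.$$

This contradicts $h_i(s_r)=\max_lh_l(s_r)\ge0$. All the $n_l$ therefore vanish, and $s_k\in U$.

*iii)* Identify $\mathcal S$ isometrically with $\mathbb R$ so that $p_2<0<p_3$. Label 2 requires $s_k\ge d_2$, and label 3 requires $s_k\le-d_3$. Once both labels have occurred, $s_k$ stays in $[d_2+p_2,\ p_3-d_3]$. Modulo $\ell$, each step is the rotation by $p_3=\omega\ell$. Its orbit misses an open arc of length $d_2+d_3$. This is possible only if $\omega$ is rational with denominator at most $\ell/(d_2+d_3)$. ∎

### C. The chaotic steady state

For each solution, we number the returns $\zeta_0,\zeta_1,\dots$ from one that lies in $D$. A periodic solution with returns $\bar\zeta_k$ *attracts* a point of $D$ if some solution from that point satisfies $\|\zeta_k-\bar\zeta_{k+r}\|\to0$ for some $r$. Measure means Lebesgue measure on $u^\perp$.

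**Theorem 6.** *Consider a regular tuning satisfying Assumption 2 and Property 1. There are $c,K>0$ and $\varrho>1$ such that the following hold for all small $T$.*

*i) Along every solution, from any initial state, the product of the Jacobians of the pieces used in $k$ consecutive returns has determinant at least $c\varrho^k$.*

*ii) For every word $j_0\cdots j_{k-1}$, the points of $D$ that can generate this pulse sequence have measure at most $K\varrho^{-k}$.*

*iii) From almost every point of $D$, the pulse sequence is not eventually periodic.*

*iv) Given any solution with returns $\bar\zeta_k$, the solutions from almost every point of $D$ satisfy $\limsup_k\|\zeta_k-\bar\zeta_k\|\ge c$. In particular, no periodic solution attracts a set of positive measure.*

*Proof:* There is an integer $N$ such that, for all small $T$, any $N$ consecutive pulses after $\zeta_0$ include a long one. Otherwise, there would be runs of short pulses whose lengths tend to infinity as $T\to0$, with returns in the compact set $D_1$. Take a diagonal subsequence along which each return converges and each label stabilizes. By (12)–(14), the projections of the limits onto $\mathcal S$ satisfy (16). This contradicts Property 1.

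Let $\chi=\min_j\|p_j\|^2/q_j^2>0$. By (15), every piece has Jacobian determinant at least $1-o(1)$. For a long pulse, the determinant is at least $1+\chi-o(1)$. A block of $N$ returns thus contributes at least $1+\chi/2$. This proves i), with $\varrho=(1+\chi/2)^{1/N}$.

Let $E$ be the closed set described in ii). By Proposition 4, $F_{j_{k-1}}\circ\dots\circ F_{j_0}$ maps $E$ injectively into $D_1$. Partition $E$ into finitely many Borel sets according to the pieces used, and change variables on each. Their images are disjoint, so $c\varrho^k\operatorname{vol}E\le\operatorname{vol}D_1$. This proves ii).

Each infinite word is consequently generated by a null set. There are countably many eventually periodic words, and iii) follows.

Likewise, only countably many words eventually agree with the word $(\bar j_k)$ of a given solution. From almost every point, therefore, $j_k\ne\bar j_k$ infinitely often. At such an index, (14) gives

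$$(\zeta_{k+1}-\bar\zeta_{k+1})-(\zeta_k-\bar\zeta_k)=\tau p_{j_k}-\bar\tau p_{\bar j_k}+o(1),$$

where $\tau,\bar\tau\ge1$ are the pulse lengths. The $p_j$ are nonzero, and no two are positively proportional. The right side thus has norm at least $2c$, and one of the two differences on the left has norm at least $c$. This proves the first claim of iv). Applying it to the finitely many shifts of a periodic solution proves the second. ∎

By ii), every subset of $D$ of positive measure generates exponentially many words of length $k$. Since a return takes time at most $KT$, item i) gives a largest Lyapunov exponent of at least $c/T$ per unit time.

*Remark 5.2 (Sharpness of the threshold):* Under Assumption 2, suppose that $H<\min_jq_j$. The selected mode has $h_j\ge-o(1)$, so $\vartheta_{j,1}\le H/q_j+o(1)<1$. All pulses after $\zeta_0$ are then short, the Jacobians are $I+o(1)$, and the exponents are $o(1/T)$. For three modes and irrational $\lambda_2/\lambda_3$, the value $H=\min_jq_j$ is thus the exact threshold for expansion at rate $1/T$. We do not claim periodicity below it. ▽

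## VI. Illustrative Examples

All three examples satisfy the controllability condition of Theorem 1. We use any asymptotically optimal tuning, so $X=X_\lambda$.

### A. Two unstable subsystems

The first example of [1] has $C=I$ and

$$A_1=\begin{bmatrix}-2&0.3\\-2&1\end{bmatrix},\qquad A_2=\begin{bmatrix}1&2\\-0.3&-4\end{bmatrix},\qquad b_1=-b_2=\begin{bmatrix}1\\-1\end{bmatrix}.$$

Here $\lambda_1=\lambda_2=1/2$ and

$$X_\lambda=\frac1{1658}\begin{bmatrix}1129&230\\230&729\end{bmatrix}.$$

Theorems 1 and 3 give $\varepsilon^\star\sim\frac{699}{829}T$ and $\bar J\sim T^2/6$. For all small $T$, the convergence to a periodic solution observed in [1] holds from every initial state.

### B. Three modes and the doubling map

Take $A_1=A_2=A_3=-I$, $C=I$ and

$$b_1=\begin{bmatrix}0\\-1\end{bmatrix},\qquad b_2=\begin{bmatrix}-2\\2\end{bmatrix},\qquad b_3=\begin{bmatrix}1\\6\end{bmatrix}.$$

Under any fixed switching signal, solutions approach one another exponentially. Any sensitivity to initial conditions is therefore created by the feedback.

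We have $\lambda=(14,1,2)/17$, $X_\lambda=I/2$ and $\varepsilon^\star\sim44T$. After scaling $X$ to $I$,

$$[\langle b_i,b_j\rangle]=\begin{bmatrix}1&-2&-6\\-2&8&10\\-6&10&37\end{bmatrix},$$

so Assumption 2 holds. Also $q_2=2$, $q_3=6$, $H=24/7$, $\ell=3$, $d_2=10/7$ and $d_3=0$. The denominator of $\omega=1/3$ exceeds $\ell/d_2=2.1$. Hence Theorem 6 applies.

The limiting return map is explicit:

$$s\mapsto s+1\quad(s<0),\qquad s\mapsto2s-\tfrac{24}7\quad(0<s\le1).$$

Apart from ties, its first return to $(0,1]$ is $s\mapsto2s-24/7$ modulo one. In the variable $s-3/7$, this is the doubling map. In the limit, successive pulses of mode 2 are separated by two, three or four pulses of mode 3, in an order determined by the binary digits of that variable.

### C. Rooms sharing a heater

Consider $n\ge2$ thermally coupled rooms, indexed by $\Omega_1$ with $M=n+1$. Let $C=I$ and $A_i=-(I+\kappa W)$ for all $i$, where $W$ is the Laplacian of a connected undirected graph and $\kappa>0$. The heater is off in mode 1 and serves room $j$ in mode $j$.

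Suppose that the set point requires the heater for a fraction $\alpha$ of the time, divided among the rooms according to a positive probability vector $r$. In error coordinates,

$$b_1=-\alpha r,\qquad b_j=e_j-\alpha r,\qquad\lambda_j=\alpha r_j\quad(j\in\Omega_1),$$

where $e_j$ is the coordinate vector of room $j$. We use the inner product given by $2X_\lambda=(I+\kappa W)^{-1}$. As $(\alpha,\kappa)\to0$,

$$q_j\to\frac{r_j}{|r|},\qquad H\to\frac1{2|r|},\qquad\langle p_j,p_l\rangle\to-\frac{r_jr_l}{|r|^2}\quad(j\ne l).$$

For almost every $r$, the entries are rationally independent, which also implies $\min_jr_j<1/2$. The conditions of Proposition 5 ii) then hold for small $\alpha$ and $\kappa$. All entries of $(I+\kappa W)^{-1}$ are positive, so Assumption 2 holds for fixed $\kappa$ once $\alpha$ is small enough.

For almost every division of the demand, sufficiently weak coupling and then sufficiently light load therefore make the optimally tuned law chaotic at all small dwell times.

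When $n=M-1$, Assumption 1 is an open condition, and $X_\lambda$ depends continuously on the data. By Proposition 5 i), for every $M\ge3$ the conclusions of Theorem 6 hold for the optimally tuned law on a nonempty open set of systems.

## VII. Conclusions

Under Assumption 1, for regular tunings and small dwell times, the Lyapunov–Metzler law of [1] always produces a limit cycle with two modes. With three or more modes it need not do so. Systems with an idle mode can be robustly chaotic, even when the tuning is optimal and all modes share one Hurwitz matrix. In both cases the state is ultimately within $O(T)$ of the operating point, so the order of the ripple does not reveal the difference.

We have not quantified how small $T$ must be. Systems with three or more modes and no idle mode remain to be classified. So do systems outside Assumption 1, including the converter and traffic examples of [1].

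## References

[1] A. Russo, G. P. Incremona, and P. Colaneri, "Stabilization of switched affine systems with dwell-time constraint," *IEEE Trans. Autom. Control*, vol. 71, no. 5, 2026. Section and theorem numbers refer to arXiv:2411.12939.

[2] P. Bolzern and W. Spinelli, "Quadratic stabilization of a switched affine system about a nonequilibrium point," in *Proc. Amer. Control Conf.*, 2004.

[3] J. C. Geromel and P. Colaneri, "Stability and stabilization of continuous-time switched linear systems," *SIAM J. Control Optim.*, vol. 45, no. 5, 2006.

[4] L. I. Allerhand and U. Shaked, "Robust state-dependent switching of linear systems with dwell time," *IEEE Trans. Autom. Control*, vol. 58, no. 4, 2013.

[5] C. Albea Sanchez, G. Garcia, S. Hadjeras, W. P. M. H. Heemels, and L. Zaccarian, "Practical stabilization of switched affine systems with dwell-time guarantees," *IEEE Trans. Autom. Control*, vol. 64, no. 11, 2019.

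[6] F. Cinto, A. J. Vallarella, H. Haimovich, and P. C. Pellanda, "Practical stabilization of switched affine systems under dwell time: From polytopic to p-norm Lyapunov functions," arXiv:2609.37840, 2026.

[7] L. N. Egidio, H. R. Daiha, and G. S. Deaecto, "Global asymptotic stability of limit cycle and $\mathcal H_2/\mathcal H_\infty$ performance of discrete-time switched affine systems," *Automatica*, vol. 116, 2020.

[8] O. Makarenkov, "Bifurcation of limit cycles from a switched equilibrium in planar switched systems and its application to power converters," arXiv:1712.07356, 2017.

[9] D. J. W. Simpson, "Twenty Hopf-like bifurcations in piecewise-smooth dynamical systems," arXiv:1905.01329, 2019.

[10] J. H. B. Deane and D. C. Hamill, "Instability, subharmonics, and chaos in power electronic systems," *IEEE Trans. Power Electron.*, vol. 5, no. 3, 1990.

[11] C. Chase, J. Serrano, and P. J. Ramadge, "Periodicity and chaos from switched flow systems: Contrasting examples of discretely controlled continuous systems," *IEEE Trans. Autom. Control*, vol. 38, no. 1, pp. 70–83, 1993.

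[12] C. Horn and P. J. Ramadge, "Dynamics of switched arrival systems with thresholds," in *Proc. IEEE Conf. Decis. Control*, pp. 288–293, 1993.

[13] J. C. Alexander and T. I. Seidman, "Sliding modes in intersecting switching surfaces, II: Hysteresis," *Houston J. Math.*, vol. 25, 1999.

[14] R. Adler, T. Nowicki, G. Świrszcz, C. Tresser, and S. Winograd, "Error diffusion on simplices: Invariant regions, tessellations and acuteness," Stony Brook IMS preprint 14-04, 2014.
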